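# How much confounding can a causal forest tolerate? Sharp thresholds for monotone treatment effects

Claude

*Autonomous unpublished manuscript*

## Abstract

The guarantees of the causal forest HTERF require that heterogeneity can be seen one covariate at a time. We determine how far the propensity score may move from 1/2 before this fails for a monotone effect of $s$ covariates. Consider uniform covariates, a continuous effect and propensity, exact centering, all covariates as split candidates, and the leaf size of the HTERF theory. The threshold then has order $(\log s)/\sqrt s$. Below it the forest is uniformly a.s.-consistent, and above it, for large $s$, the forest can converge to a wrong function.

We also consider independent covariates, outcome regressions in $[0,1]$ and monotone effects of variance at least $1/5$. The smallest deviation that can make every set of $k$ covariates independent of treatment and outcome has order $\min\{1,(k+\log s)\sqrt{k/s}\}$. In high dimension, this gives lower bounds for all splitting rules that score covariates separately and symmetrically, and for statistical query algorithms.

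*Keywords:* causal forest, confounding, heterogeneous treatment effect, interpretability, lower bound

## 1. Introduction

Heterogeneous treatment effects are often estimated from data in which the treatment was not randomized. Causal forests are popular for this task, partly because their cuts indicate which covariates modify the effect. One may hope that a forest which works in a randomized trial still works when all treatment probabilities lie between 0.49 and 0.51.

Two kinds of consistency proofs are available for these forests. The first forces the trees to cut every covariate (Wager and Athey (2018)). The second leaves the trees greedy and assumes that the effect is visible to single cuts. Jocteur et al. (2024) take the second route for their algorithm HTERF. They state consistency and interpretability under unconfoundedness for the ♠-class, which contains the monotone functions.

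We show how far this route can go for monotone effects. With $s$ effect modifiers, and in the setting of Section 3, HTERF tolerates deviations of the propensity of order $(\log s)/\sqrt s$ and no more (Theorem 4.1). In particular, no fixed neighbourhood of 1/2 is safe for all $s$.

The obstruction goes beyond the HTERF criterion. We find, up to absolute constants, the confounding needed to hide a bounded monotone effect of fixed variance from every set of $k$ independent covariates (Theorem 4.2). For a fixed deviation $\delta$ and large $s$, the largest $k$ that can be hidden has order $(\delta^2s)^{1/3}$ when $\delta$ is small. Theorems 4.3 and 4.4 draw the consequences for other algorithms.

Section 2 gives the framework and Section 3 recalls HTERF. Section 4 states the results and Section 5 discusses them. Proofs are in Appendix A.

## 2. Inference for treatment effect under weak confounding

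### 2.1. The causal framework

We observe $n$ independent copies of $(\mathbf X,W,Y)$, where $\mathbf X\in\mathbb R^d$, $W\in\{0,1\}$ and $Y=Y(W)$. All our models are unconfounded: $(Y(0),Y(1))$ is independent of $W$ given $\mathbf X$. Write

$$\mu_w(\mathbf x)=\mathbb E[Y(w)\mid\mathbf X=\mathbf x],\qquad \tau=\mu_1-\mu_0,\qquad e(\mathbf x)=\mathbb P(W=1\mid\mathbf X=\mathbf x).$$

The strength of confounding is

$$\delta=\sup_{\mathbf x}|e(\mathbf x)-1/2|.$$

The *effect modifiers* are the covariates on which $\tau$ depends. A function is *monotone* if, in each coordinate, it is either nondecreasing or nonincreasing.

### 2.2. Forest methods and known difficulties

It is known that confounding can mislead a heterogeneity criterion, and several remedies exist. Athey et al. (2019) center the outcome and the treatment. HTERF subtracts an estimate of $\mu_0$ from the outcome. Ihlo and Behr (2026) add a criterion aimed at bias.

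On the negative side, Yi and Bradic (2026) give an example in which root scores vanish despite confounding. Cattaneo et al. (2025) prove slow uniform convergence of causal trees in randomized trials, caused by very small leaves. Tan et al. (2024) prove lower bounds for greedy regression trees when interactions lack lower-order terms.

The failure studied here occurs with large leaves and exact centering. It concerns monotone effects, which single cuts do detect in a randomized trial.

## 3. Estimation with HTERF under confounding

### 3.1. Algorithm

Each tree uses two disjoint subsamples of size $\lfloor\rho n\rfloor$, drawn independently of the data, with $0<\rho\le1/2$ fixed. The number of trees is at most polynomial in $n$.

For a rectangle $A$, let $|A|$ be its number of observations in the first subsample. Let $\hat m(A)$ be their treated mean minus their control mean. A node $A$ is cut into $A_L,A_R$ by maximizing

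$$\Delta=\frac{|A_L||A_R|}{|A|^2}\big(\hat m(A_L)-\hat m(A_R)\big)^2\tag{3.1}$$

over the admissible cuts along all $d$ covariates.

A cut is admissible if each child contains at least $N_n$ treated and $N_n$ control observations, where $N_n\asymp\sqrt n(\log n)^\beta$ and $\beta>5/2$. These counts may be taken in either subsample. Cutting continues until no cut is admissible. Each leaf predicts the difference of means in the second subsample, and $\hat\tau_n$ is the average over trees.

### 3.2. Theoretical criterion

We study HTERF in the following model.

**Assumption 3.1.**

- $\mathbf X$ is uniform on $[0,1]^d$, and $e$ is continuous with $\delta\le1/4$.
- $Y(w)=w\tau(\mathbf X)+\varepsilon$, where $\varepsilon$ is centered, independent of $(\mathbf X,W)$, and has an exponential moment near zero.
- $\tau$ is continuous and monotone, with at most $s$ effect modifiers.

Here $\mu_0=0$, which is the situation after exact centering. Lemma A.6 shows that the limit of (3.1) is

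$$\Delta^\circ(A,j,p)=p(1-p)\big(m(A_L)-m(A_R)\big)^2,\qquad m(A)=\frac{\int_Ae\tau}{\int_Ae},\tag{3.2}$$

where $p$ is the relative position of the cut along side $j$. The theoretical criterion of Jocteur et al. (2024) uses unweighted means of $\tau$. The two agree when $e$ is constant, but not in general.

## 4. Thresholds for consistency and interpretability

### 4.1. Existing results

The ♠-class comes from Elie-Dit-Cosaque and Maume-Deschamps (2022). A function belongs to it if it is constant on every rectangle on which all its one-dimensional marginal means are constant. We read this condition on the support of $\mathbf X$. With independent covariates, monotone functions satisfy it.

For this class, Jocteur et al. (2024) state three results, without requiring $e$ to be constant:

- the variation of $\tau$ on a leaf tends to zero (their Theorem A.1);
- HTERF is pointwise a.s.-consistent (their Theorem 4.1);
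- the first cuts are eventually all on effect modifiers (their Theorem 4.2, which follows Scornet et al. (2015)).

The closest mathematical work concerns Boolean functions. The order $(\log s)/\sqrt s$ is the optimal advantage in weak learning of monotone functions (Blum et al. (1998); O'Donnell and Wimmer (2013)). Dachman-Soled et al. (2015) show that a monotone Boolean function can be close in $L^1$ to a bounded function orthogonal to all polynomials of degree about $\sqrt s$, up to logarithms. They use duality and deduce statistical query lower bounds.

An $L^1$ perturbation gives no uniform control of a propensity score. We need a uniformly small reweighting which also leaves the law of every $k$ covariates unchanged. Under this requirement the critical degree turns out to be $s^{1/3}$.

### 4.2. New consistency results

**Theorem 4.1.** *There are absolute constants $c,C,s_0>0$ such that the following holds for the algorithm of Section 3.1.*

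1. *Under Assumption 3.1, if $\delta\le c(1+\log s)/\sqrt s$, then $\sup_{\mathbf x}|\hat\tau_n(\mathbf x)-\tau(\mathbf x)|\to0$ almost surely.*
2. *For all $d\ge s\ge s_0$, there is a model satisfying Assumption 3.1, with Gaussian noise and $\delta\le C(\log s)/\sqrt s$, in which $\hat\tau_n$ converges uniformly and almost surely to a function $\tau_\infty$ with*
$$\mathbb P\big(|\tau_\infty(\mathbf X)-\tau(\mathbf X)|\ge1/3\big)\ge0.99.$$

**Remark 4.1.** In part 2, the functions $\mu_0$, $\mu_1$ and $\tau$ all belong to the ♠-class, yet the variation of $\tau$ on the leaves does not vanish. Theorem A.1 of Jocteur et al. (2024) therefore needs a restriction on the propensity. Their Theorem 4.1 also assumes a bound on the coefficient of variation of the leaf counts, which we neither use nor verify.

### 4.3. Effects hidden from several covariates

One might try to repair the forest with a richer criterion, or by looking several cuts ahead. The next definition describes models in which no small set of covariates carries any signal.

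**Definition 4.1.** A model is *blind to order $k$* if $\mathbf X^J$ is independent of $(W,Y)$ for every set $J$ of at most $k$ covariates.

Consider the models with independent covariates, with $\mu_0,\mu_1$ valued in $[0,1]$, and with a monotone $\tau$ having at most $s$ effect modifiers and $\operatorname{Var}\tau(\mathbf X)\ge1/5$. Let $\delta^\star(s,k)$ be the infimum of $\delta$ over those that are blind to order $k$, or $1/2$ if there are none. Put

$$\kappa(s,k)=(k+\log s)\sqrt{k/s}.$$

**Theorem 4.2.** *There are absolute constants $c,C,c_0>0$ such that, for all $s,k\ge1$,*

$$c\min\{1,\kappa(s,k)\}\le\delta^\star(s,k)\le C\min\{1,\kappa(s,k)\}.$$

*If $\kappa(s,k)\le c_0$, the upper bound is achieved in every dimension $d\ge s$ by a model $\mathcal P_{s,k}$ with the following properties.*

- *The covariates are i.i.d. uniform on $[0,1/3]\cup[2/3,1]$.*
- *$Y(w)=w\tau(\mathbf X)+\varepsilon$, with independent Gaussian noise.*
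- *$e$ and $\tau$ are continuous on $[0,1]^d$ and depend only on the first $s$ covariates.*
- *$\tau(\mathbf X)\in\{0,1\}$ almost surely.*

The gap in the covariate law serves only to make $e$ and $\tau$ continuous. The same construction works with uniform covariates and step functions.

### 4.4. Interpretability

Call a splitting rule *marginal* if it works as follows.

- At each node, a candidate set is drawn independently of the data, with a law invariant under permutations of the covariates.
- Each candidate $j$ receives a score and a threshold. They are computed by the same function for all $j$, from the $j$-th side of the node and the triples $(X_i^{(j)},W_i,Y_i)$ in the node.
- The best score wins, with uniform tie-breaking. Stopping depends only on the depth, that score and the pairs $(W_i,Y_i)$ in the node.

This covers (3.1), propensity splitting, and all tests of one covariate against $(W,Y)$. It does not cover scores that use a propensity fitted on all covariates.

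**Theorem 4.3.** *Let $\kappa(s,1)\le c_0$, and grow a tree by any marginal rule on a sample of any size from $\mathcal P_{s,1}$. For an independent test point $\mathbf X$, the probability that one of the first $h$ cuts on its branch is along an effect modifier is at most*

$$\pi_h=\frac{sh}{d-s+1}.$$

*Any average $\hat\tau$ of such trees, with depth at most $h$ and leaf values in $[-1,1]$, satisfies*

$$\mathbb E\big(\hat\tau(\mathbf X)-\tau(\mathbf X)\big)^2\ge(1-4\pi_h)\operatorname{Var}\tau(\mathbf X).$$

Thus, for $d\ge2s$, no marginal rule has the interpretability property stated for HTERF in this model, even at the root.

The last result allows all covariates to be used jointly. A *statistical query algorithm* (Kearns (1998)) adaptively asks for expectations of functions of $(\mathbf X,W,Y)$ valued in $[-1,1]$. Each answer is only guaranteed to be within a tolerance $t$.

**Theorem 4.4.** *Let $\kappa(s,k)\le c_0$ and $d\ge2s^2$. Suppose an algorithm makes $Q$ queries of tolerance $t$ and outputs one covariate. There are a relabelling of the covariates of $\mathcal P_{s,k}$ and valid answers for which the output is an effect modifier with probability at most*

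$$\frac{2s}{d}+\frac{6Q}{t^2}\Big(\frac{2s}{d}\Big)^{k+1}.$$

## 5. Discussion

For monotone effects, the ♠ approach survives a positive amount of confounding, but this amount decreases to zero with the number of effect modifiers. Exact centering of the outcome does not remove the limit. Balance checks on a few covariates do not reveal the problem either, since in $\mathcal P_{s,k}$ any $k$ covariates have the same law in both arms.

A known propensity does remove the obstruction, because inverse weighting restores the unweighted means in (3.2). Our constants are not optimized, and the examples require large $s$. We leave open the thresholds for small $s$ and the effect of an estimated centering on Theorem 4.1.

## A. Proofs

Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line. Reflecting coordinates, we take monotone functions to be nondecreasing.

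### A.1. Standard tools

For a function $v$ of finitely or countably many independent uniform signs, $v^{\le K}$ is the part of degree at most $K$ of its Walsh expansion. If $p$ has degree at most $K$, hypercontractivity (O'Donnell (2014), Chapter 9) gives

$$\|p\|_4\le3^{K/2}\|p\|_2,\qquad \|p\|_2\le3^K\|p\|_1,\qquad \|v^{\le K}\|_2\le3^{K/2}\|v\|_{4/3}.\tag{A.1}$$

Harris' inequality states that nondecreasing square-integrable functions of independent variables are nonnegatively correlated.

We also use the following *duality* on a finite probability space. Suppose that $|\mathbb E[gp]|\le\eta\,\mathbb E[\mathbf 1_G|p|]$ for all $p$ in a linear space $V$. Then $g+r\perp V$ for some $r$ supported on $G$ with $|r|\le\eta$. This is the Hahn–Banach theorem applied to $p\mathbf 1_G\mapsto-\mathbb E[gp]$ in $L^1(G)$.

### A.2. Construction of blind models

**Proposition A.1.** *Let $\kappa=\kappa(s,k)\le c_0$, with $c_0$ small enough, and let $b$ be uniform on $\{-1,1\}^s$. There are a nondecreasing $f:\{-1,1\}^s\to\{0,1\}$, a weight $\omega$ with $|\omega-1|\le C\kappa\le1/20$, and $a\in[0.6,0.65]$ such that*

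$$\mathbb E[\omega\mid b^J]=1,\qquad \mathbb E[\omega f\mid b^J]=a\qquad\text{for all }|J|\le k.\tag{A.2}$$

*Proof.* We use a random monotone formula in the manner of Talagrand (1996). We first correct its mean and then its fluctuation. Note that $\kappa\le c_0$ forces $s$ to be large and $k<s$.

Let $w=\lceil20(k+\log s)\rceil$ and $M=2^w$. A *term* is the indicator that $b$ equals $1$ at $w$ coordinates drawn uniformly with replacement. Let $f$ be the maximum of $M$ independent terms. Write $\mathbb E_T$ for expectation over the terms, and $\bar b=s^{-1}\sum_jb_j$. Then

$$\bar f:=\mathbb E_Tf=1-(1-y/M)^M,\qquad y=(1+\bar b)^w.$$

Set $a=1-(1-1/M)^M$. Since $\bar f$ is 1-Lipschitz in $y$,

$$|\bar f-a|\le\min\{1,|y-1|\}\le2w|\bar b|.$$

*Step 1: the mean.* Let $G=\{|\bar b|\le10\sqrt{k/s}\}$. On $G$ we have $1/4\le\bar f\le3/4$, and Hoeffding's inequality gives $\mathbb P(G^c)\le2e^{-50k}$. For $p$ of degree at most $k$, Hölder's inequality and (A.1) yield

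$$\mathbb E[|p|\mathbf 1_{G^c}]\le\tfrac12\|p\|_1,\qquad \mathbb E[p^2\mathbf 1_{G^c}]\le\tfrac12\|p\|_2^2,\qquad \mathbb E[|\bar bp|\mathbf 1_{G^c}]\le\frac{\|p\|_1}{\sqrt s}.$$

Hence $|\mathbb E[(\bar f-a)p]|\le C\kappa\,\mathbb E[|p|\mathbf 1_G]$. By duality, there is a nonrandom $r$ supported on $G$ with $|r|\le C\kappa$ and $(\bar f+r)^{\le k}=a$. Define

$$F_1=f\Big(1+\frac r{\bar f}\Big),\qquad F_0=(1-f)\Big(1-\frac r{1-\bar f}\Big),$$

where the ratios are zero off $G$. Then $(\mathbb E_TF_1)^{\le k}=a$ and $(\mathbb E_TF_0)^{\le k}=1-a$.

*Step 2: the fluctuation is small.* Let $F$ be one of $f,F_0,F_1$. Deleting a term changes $F$ by at most 2, and only on the support of that term. Each coordinate drawn for the term halves the measure $\sigma$ of this support, unless it is a repetition. Thus

$$\mathbb E_T\sigma^{3/2}\le(2^{-3/2}+w/s)^w\le2\cdot2^{-3w/2}.$$

The Efron–Stein inequality, applied to each Walsh coefficient, and (A.1) give

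$$\mathbb E_T\|(F-\mathbb E_TF)^{\le2k}\|_2^2\le4M\,9^k\,\mathbb E_T\sigma^{3/2}\le8\cdot9^k2^{-w/2}.$$

We can therefore fix the terms so that, for all three functions,

$$\|(F-\mathbb E_TF)^{\le2k}\|_2\le3^{-k}/s.\tag{A.3}$$

*Step 3: exact correction.* Let $p$ have degree at most $k$. By (A.3) and (A.1),

$$\mathbb E[fp^2]\ge\mathbb E[\bar fp^2]-\|p\|_2^2/s\ge\|p\|_2^2/10.$$

Hölder's inequality gives $\mathbb E[fp^2]^{3/2}\le\mathbb E[f|p|]\,\|p\|_4^2$, so $\|p\|_2\le32\cdot3^k\,\mathbb E[f|p|]$. Using (A.3) again,

$$|\mathbb E[(F_1-a)p]|\le\frac{32}s\,\mathbb E[f|p|].$$

Duality provides $r_1$ supported on $\{f=1\}$, with $|r_1|\le32/s$ and $(F_1+r_1)^{\le k}=a$. The same argument for $1-f$ provides $r_0$ supported on $\{f=0\}$, with $|r_0|\le32/s$ and $(F_0+r_0)^{\le k}=1-a$. Take $\omega=F_1+r_1+F_0+r_0$. ∎

*Proof of the upper bound in Theorem 4.2.* The bound is trivial if $\kappa>c_0$. Otherwise, let $b_j$ be the function of $X^{(j)}$ that equals $-1$ on $[0,1/3]$, equals $1$ on $[2/3,1]$, and is linear in between. Extend $f$ and $\omega$ multilinearly, which preserves monotonicity and bounds. Set $\tau=f(b)$ and $e=\omega(b)/2$.

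By (A.2), the pair $(W,W\tau(\mathbf X))$ is independent of any $k$ covariates, and hence so is $(W,Y)$. Finally, $|\mathbb Ef-a|\le1/20$ gives $\operatorname{Var}f\ge0.21$. ∎

### A.3. Weaker confounding cannot hide the effect

Let $U$ be uniform on $(0,1)^s$, and let $\mathbb E_j$ integrate out $U_j$. Let $V_k$ be the space of sums of integrable functions of at most $k$ coordinates.

Walsh degrees now refer to the binary digits of the $U_j$. Let $D_{ji}v$ be half the change in $v$ when digit $i$ of $U_j$ goes from 0 to 1, and put $\mathcal E(v)=\sum_{j,i}\|D_{ji}v\|_2^2$. Parseval's identity and (A.1) give the two estimates used by Kahn et al. (1988): for $K\ge1$,

$$\|v-v^{\le K}\|_2^2\le\frac{\mathcal E(v)}K,\qquad \|v^{\le K}-\mathbb Ev\|_2^2\le3^K\sum_{j,i}\|D_{ji}v\|_{4/3}^2.\tag{A.4}$$

Set

$$x_j=\frac{\sqrt3}{\pi}\log\frac{U_j}{1-U_j}.$$

These variables have mean 0, variance 1 and exponential tails. For a bounded nondecreasing $\varphi$, write $I_j=\mathbb E_j[\varphi x_j]\ge0$. The first bound below is the entropy-weighted influence estimate of Keller (2011).

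**Lemma A.2.** *We have $\sum_i\mathbb E_j|D_{ji}\varphi|\le CI_j$. If $|\varphi|\le2$, then also $\sum_i\mathbb E_j|D_{ji}(\varphi x_j)|^2\le C$.*

*Proof.* Since $D_{ji}\varphi\ge0$, both sides of the first bound are linear in $\varphi$, and they vanish on constants. It suffices to take $\varphi=\mathbf 1_{U_j>t}$, and by symmetry $t\le1/2$. The left side is at most $\sum_i\min(t,2^{-i})\le Ct\log(1/t)$. The quantity $I_j$ is $\sqrt3/\pi$ times the binary entropy of $t$, so the bound follows.

For term $i$ of the second sum, truncate $x_j$ at $\pm i$. The $L^2$ error is at most $Ce^{-ci}$. The truncated product has supremum and total variation at most $Ci$, so it contributes at most $Ci^22^{-i}$. These bounds are summable. ∎

We first treat $k=1$ without any variance condition, so that the result applies inside every node of a tree.

**Proposition A.3.** *Let $\varphi$ be bounded, nondecreasing and not almost surely zero. If $|\mathbb E[\varphi p]|\le\eta\,\mathbb E|\varphi p|$ for all $p\in V_1$, then $\eta\ge c(1+\log s)/\sqrt s$.*

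*Proof.* We may assume $\eta\le1/3$. Taking $p=1$ shows that $\mathbb E\varphi_+$ and $\mathbb E\varphi_-$ are within a factor 2 of each other. By symmetry and scaling, assume $\mathbb P(\varphi>0)\le1/2$ and $\mathbb E\varphi_+=1$. Then $\mathbb E|\varphi|\le3$.

Let $\ell\in V_1$ be centered, square-integrable and nondecreasing. We have $|\varphi\ell|=\varphi\ell+2\varphi_+\ell_-+2\varphi_-\ell_+$, so Harris' inequality gives

$$\mathbb E|\varphi\ell|\le\mathbb E[\varphi\ell]+\mathbb E|\varphi|\,\mathbb E|\ell|.$$

Thus $\mathbb E[\varphi\ell]\le5\eta\|\ell\|_2$. In particular, $\mathbb EI_j\le5\eta$ and $\sum_j\mathbb EI_j\le5\eta\sqrt s$.

Put $v=\sqrt{1+\varphi_+}-1$. Jensen's inequality gives $\mathbb Ev^2\ge(\sqrt2-1)^2$. Since $v$ vanishes with probability at least $1/2$, we get $\operatorname{Var}v\ge c$.

Both $D_{ji}v$ and $(D_{ji}v)^2$ lie between 0 and $D_{ji}\varphi$, and hence so does $(D_{ji}v)^{4/3}$. By (A.4) and Lemma A.2,

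$$c\le C\eta\sqrt s\,\big(3^K\sqrt\eta+1/K\big)\qquad\text{for all }K\ge1.$$

If $\eta>s^{-1/4}$, the conclusion is immediate. Otherwise take $K=1+\lfloor(\log s)/20\rfloor$. ∎

**Proposition A.4.** *Let $\varphi$ be nondecreasing and centered, with $|\varphi|\le2$ and $\mathbb E\varphi^2\ge1/5$. If*

$$|\mathbb E[\varphi p]|\le\eta\|p\|_1\qquad\text{for all }p\in V_k,\tag{A.5}$$

*then $\eta\ge c\min\{1,\kappa(s,k)\}$.*

*Proof.* By (A.5),

$$\mathbb EI_j\le\eta,\qquad\sum_j\mathbb EI_j\le\eta\sqrt s.\tag{A.6}$$

Lemma A.2 gives $1/5\le\mathcal E(\varphi)\le C\eta\sqrt s$, which settles bounded $s$. We may therefore assume that $s$ is large and $\eta\le1/100$. Decreasing $k$ if necessary, we also assume $k\le s^{1/3}$.

Let $\nu=\lfloor\epsilon k\rfloor$, where $\epsilon\le1/3$ is an absolute constant chosen last. No other constant depends on $\epsilon$. We construct a multilinear polynomial $P$ in $(x_j)$, of degree at most $\nu$, such that

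$$\|P\|_2\le1,\qquad\|\varphi P\|_2\ge\frac1{50},\qquad \mathcal E(\varphi P)\le C\eta\sqrt{\frac s{\nu+1}}+C\nu.\tag{A.7}$$

We then show that $\mathcal E(\varphi P)\ge c(k+\log s)$.

For a multilinear $P$ of degree at most $\nu$ and norm at most 1, write $P=A_j+x_jB_j$, where $A_j,B_j$ do not involve $x_j$. Put $J=\sum_j\mathbb E[I_jA_j^2]$. Since $\sum_j\mathbb EB_j^2\le\nu$, Lemma A.2 gives

$$\mathcal E(\varphi P)\le C(J+\nu),\qquad\mathcal E(P)\le C\nu.\tag{A.8}$$

If $\nu=0$, then $P=1$ satisfies (A.7) by (A.6). Steps 1 to 3 treat $\nu\ge1$.

*Step 1: a test function that measures $J$.* Define $\mathcal KP=\sum_j(x_jA_j-B_j)$. Then

$$P\,\mathcal KP=\sum_j\big[x_j(A_j^2-B_j^2)+(x_j^2-1)A_jB_j\big]\in V_{2\nu+1}\subset V_k.$$

By Lemma A.2, the variance of $\varphi$ in $U_j$ is at most $CI_j$. Hence $|\mathbb E_j[\varphi(x_j^2-1)]|\le C\sqrt{I_j}$. Using $I_j\le2$ and the Cauchy–Schwarz inequality,

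$$\mathbb E[\varphi P\,\mathcal KP]\ge J-2\nu-C\sqrt{J\nu}\ge J/2-C\nu.\tag{A.9}$$

*Step 2: choice of $P$.* For $0\le\theta\le\theta_0:=10^{-2}\sqrt{\nu/s}$, let

$$\Psi_\theta=\prod_j(\cos\theta+x_j\sin\theta).$$

Then $\|\Psi_\theta\|_2=1$ and $\mathcal K\Psi_\theta=\partial_\theta\Psi_\theta$.

Let $H_i$ be the elementary symmetric polynomial of degree $i$ in $(x_j)$, normalized in $L^2$. A direct count gives

$$\mathcal KH_i=\sqrt{(i+1)(s-i)}\,H_{i+1}-\sqrt{i(s-i+1)}\,H_{i-1}.$$

Write $\Psi_\theta=\sum_i\psi_iH_i$, and let $P_\theta=\sum_{i\le\nu}\psi_iH_i$. For $i\ge\nu$ we have $\psi_i^2\le\binom si\theta^{2i}\le(3\cdot10^{-4})^i$. Consequently,

$$\|P_\theta-\Psi_\theta\|_2\le\frac1{400},\qquad \|\mathcal KP_\theta-\partial_\theta P_\theta\|_2\le\sqrt{(\nu+1)s}\,(\psi_\nu+\psi_{\nu+1})\le\frac1{\theta_0}.$$

The function $p=\int_0^{\theta_0}P_\theta\,\mathcal KP_\theta\,d\theta$ belongs to $V_k$. It is within $L^1$ distance 1 of $(P_{\theta_0}^2-P_0^2)/2$, so $\|p\|_1\le2$. By (A.5), some $\theta$ satisfies

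$$\mathbb E[\varphi P_\theta\,\mathcal KP_\theta]\le2\eta/\theta_0.$$

Take $P=P_\theta$. Then (A.8) and (A.9) give the last bound of (A.7).

*Step 3: the norm of $\varphi P$.* The function $R=\prod_j(\cos\theta+x_j\sin\theta)_+^2$ is nondecreasing and at most $\Psi_\theta^2$. As $\theta\le s^{-1/3}$ and $x_1$ has exponential tails,

$$\mathbb ER\ge1-s\,\mathbb E[x_1^2\mathbf 1_{x_1<-\cot\theta}]\ge1/2.$$

The assumptions on $\varphi$ imply $\mathbb E\varphi_+\ge1/20$. By Harris' inequality,

$$\|\varphi\Psi_\theta\|_2\ge\mathbb E[|\varphi|\Psi_\theta^2]\ge\mathbb E[\varphi_+R]\ge1/40.$$

Hence $\|\varphi P\|_2\ge1/40-2/400=1/50$, and (A.7) holds.

*Step 4: $\varphi P$ has little weight at low degree.* We find $K\ge c(k+\log s)$ with $\|(\varphi P)^{\le K}\|_2\le1/100$. Put $K_0=\lfloor(\log s)/100\rfloor$. Below, $v$ is any function of Walsh degree at most $K$ with $\|v\|_2=1$.

If $k\ge K_0$, take $K=k-\nu$. Then $Pv\in V_k$, and (A.5) gives $|\mathbb E[\varphi Pv]|\le\eta\le1/100$.

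If $k<K_0$, take $K=K_0$. We may assume $\eta\le(\log s)^2/\sqrt s$, since otherwise the proposition holds. By (A.4), (A.6), (A.8) and Lemma A.2,

$$\|\varphi^{\le2K}\|_2^2\le C\,9^K\eta^{3/2}\sqrt s,\qquad\|P-P^{\le K}\|_2^2\le C\nu/K\le C\epsilon.$$

By (A.1), $\|P^{\le K}v\|_2\le3^K$. Therefore

$$|\mathbb E[\varphi Pv]|\le C\,9^K\eta^{3/4}s^{1/4}+C\sqrt\epsilon.$$

This is at most $1/100$ when $s$ is large and $\epsilon$ is small.

In both cases, (A.4) and (A.7) give

$$c(k+\log s)\le\mathcal E(\varphi P)\le C\eta\sqrt{\frac s{\epsilon k}}+C\epsilon k.$$

Choosing $\epsilon$ small absorbs the last term and completes the proof. ∎

*Proof of the lower bound in Theorem 4.2.* Put

$$g=2e\mu_1-2(1-e)\mu_0=\mathbb E[2(2W-1)Y\mid\mathbf X].$$

In a blind model, $g-\mathbb Eg$ is orthogonal to every function of $k$ covariates. Also, $g-\tau=(2e-1)(\mu_0+\mu_1)$ is bounded by $4\delta$ in absolute value.

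Represent the covariates as quantile transforms of independent uniform variables. Orthogonality extends to functions of $k$ of these variables, since their conditional expectation given $\mathbf X$ is a function of $k$ covariates. Proposition A.4 applies to $\varphi=\tau-\mathbb E\tau$ with $\eta=8\delta$. ∎

### A.4. Proof of Theorem 4.1

We first remove the gap in the covariate law, keeping only what (3.2) needs.

**Lemma A.5.** *For large $s$ and $Z$ uniform on $[0,1]^s$, there are a continuous nondecreasing $\tilde f$, a continuous $\tilde\omega$ and $a\in[0.6,0.65]$ such that*

$$|\tilde\omega-1|\le\frac{C\log s}{\sqrt s},\qquad\mathbb P(\tilde f\in\{0,1\})\ge0.99,\qquad\mathbb E[\tilde\omega(\tilde f-a)\mid Z_j]=0\ \text{ for all }j.$$

*Proof.* Take $f,\omega,a$ from Proposition A.1 with $k=1$, and let $\eta=C\kappa(s,1)\le1/20$ be the bound on $|\omega-1|$. Let $b_j$ rise linearly from $-1$ to $1$ on the *ramp* $|Z_j-1/2|<\epsilon$, and be constant on either side. Using multilinear extensions, put $\tilde f=f(b)$, $\omega_0=\omega(b)$ and $\varphi=\tilde f-a$. Constants in $O(\epsilon)$ may depend on $s$.

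Let $g_j=\mathbb E[\omega_0\varphi\mid Z_j]$. By (A.2), $g_j=O(\epsilon)$ off the ramp. Equation (A.2) also gives $|\mathbb E[f-a\mid b_j]|\le\eta$ on the discrete cube. Thus $|g_j|\le2\eta$ everywhere, and flipping sign $j$ changes $f$ with probability at most $2\eta$.

Choose a continuous $\chi:[0,1]\to[0,1]$ that vanishes on the ramp and equals 1 for $|z-1/2|\ge2\epsilon$. Put

$$\chi_{-j}=\prod_{i\ne j}\chi(Z_i),\qquad v_j=\mathbb E[\varphi^2\chi_{-j}\mid Z_j].$$

We have $|\varphi|\ge1/3$ whenever the other coordinates are off the ramp and sign $j$ does not affect $f$. So $v_j\ge1/20$ for small $\epsilon$. Define

$$\omega_1=\omega_0-\varphi\sum_j\chi_{-j}\,g_j/v_j.$$

At any point, at most one coordinate in the ramp has $\chi_{-j}\ne0$. Hence $|\omega_1-\omega_0|\le40\eta+O(\epsilon)$.

In $\mathbb E[\omega_1\varphi\mid Z_j]$, term $j$ of the sum cancels $g_j$. Every other term contains the factor $\chi(Z_j)$, and $\mathbb E|g_i|=O(\epsilon)$. Therefore

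$$\mathbb E[\omega_1\varphi\mid Z_j]=\chi(Z_j)\,r_j(Z_j),$$

with $r_j$ continuous and $O(\epsilon)$. The number $\bar r=\mathbb E[\chi r_j]/\mathbb E\chi=\mathbb E[\omega_1\varphi]/\mathbb E\chi$ does not depend on $j$. Set

$$\tilde\omega=\omega_1-\frac{\prod_i\chi(Z_i)}{\varphi\,(\mathbb E\chi)^{s-1}}\Big(\sum_jr_j(Z_j)-(s-1)\bar r\Big),$$

with no correction where the product vanishes. The correction is continuous and $O(\epsilon)$, since $|\varphi|\ge1/3$ on the support of the product. It cancels each remaining conditional mean exactly. Taking $\epsilon$ small finishes the proof. ∎

For a rectangle $A$, put $M(A)=\rho n\min_w\mathbb P(\mathbf X\in A,W=w)$.

**Lemma A.6.** *Under Assumption 3.1, almost surely for large $n$, the following holds in all trees.*

1. *Both children of an admissible cut have $M\ge0.9N_n$. A cut whose two children have $M\ge1.1N_n$ is admissible.*
2. *Uniformly over admissible cuts, $|\sqrt\Delta-\sqrt{\Delta^\circ}|=o(n^{-1/4})$.*
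3. *Uniformly over leaves $A$, the prediction is $m(A)+o(1)$.*

*Proof.* Let $T$ be $1$, $Y_+$ or $Y_-$. Apply Bernstein's inequality to $T\mathbf 1_{\mathbf X\in A,W=w}$, for each subsample and each rectangle with corners on the grid of mesh $1/n$. There are polynomially many such averages. By the Borel–Cantelli lemma, they all eventually differ from their expectations by at most

$$C'\Big(\sqrt{\mathbb P(\mathbf X\in A)\log n/n}+\log n/n\Big),$$

where $C'$ does not depend on $n$.

Every rectangle lies between two grid rectangles whose volumes differ by at most $2d/n$, so the bound extends to all rectangles. This proves 1. When $M(A)\ge0.9N_n$, the relative errors of counts and the errors of means are $O(\sqrt{\log n/N_n})=o(n^{-1/4})$. This proves 2 and 3. ∎

*Proof of part 1.* Parametrize each rectangle affinely by the unit cube. Then $\Delta^\circ(A,j,p)$ extends continuously to degenerate rectangles and to $p\in[0,1]$. It vanishes if $p\in\{0,1\}$ or if side $j$ has length zero.

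Suppose that $\Delta^\circ(A,\cdot,\cdot)\equiv0$, and put $\varphi=\tau-m(A)$ in this parametrization. Then $\mathbb E[e\varphi\mid U_j]=0$ for every $j$. For each additive function $q$ of the effect modifiers,

$$|\mathbb E[\varphi q]|=|\mathbb E[(1-2e)\varphi q]|\le2\delta\,\mathbb E|\varphi q|.$$

Proposition A.3 shows that $\tau$ is constant on $A$.

Fix $\epsilon>0$. By compactness, there is $u>0$ such that $\max\Delta^\circ(A,\cdot,\cdot)\ge u$ whenever the oscillation of $\tau$ on $A$ is at least $\epsilon$. There is also $u'>0$ such that $\Delta^\circ\ge u/2$ forces $p\in[u',1-u']$ and a side of length at least $u'$. A branch can contain at most $H$ such cuts, where $H$ depends only on $u'$ and $d$.

Follow a branch from the root while the oscillation is at least $\epsilon$. Inductively, its nodes have volume at least $(u')^H$. For large $n$, the best cut for $\Delta^\circ$ is therefore admissible, and by Lemma A.6 the chosen cut has $\Delta^\circ\ge u/2$. After at most $H$ cuts, the oscillation is below $\epsilon$.

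This holds on every branch of every tree. Lemma A.6 gives $\limsup_n\|\hat\tau_n-\tau\|_\infty\le\epsilon$. ∎

*Proof of part 2.* Apply Lemma A.5 to $s-3$ covariates, denoted by $\mathbf z$, and let $t_1,t_2,t_3$ be three further covariates. Set

$$\tau=\tilde f(\mathbf z)+t_1+t_2+t_3,\qquad e=\tilde\omega(\mathbf z)/2.$$

If a rectangle $A$ restricts at most one coordinate of $\mathbf z$, then $m(A)$ equals $a$ plus the sum of the midpoints of its three $t$-sides.

Call a node *regular* if it restricts only $t_1,t_2,t_3$. In a regular node, $\Delta^\circ=p(1-p)\ell_i^2/4$ along a $t$-side of length $\ell_i$, and $\Delta^\circ=0$ along every other covariate.

Suppose a regular node has $M\ge2.2N_n$. Its longest $t$-side has length $\ell\ge n^{-1/6}$ for large $n$. The midpoint cut of that side is admissible and has $\sqrt{\Delta^\circ}=\ell/4$, which dominates the error $o(n^{-1/4})$. The chosen cut is therefore along some $t_i$, with $\ell_i=(1-o(1))\ell$ and $p=1/2+o(1)$, uniformly over nodes. The children are regular, and by induction the three side lengths stay within a factor 3 of one another.

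Each branch thus reaches a regular node with $M<2.2N_n$, whose $t$-sides tend to zero uniformly. If this node is cut, its children have $M<1.3N_n$ and cannot be cut again. Every leaf therefore restricts at most one coordinate of $\mathbf z$. By Lemma A.6,

$$\hat\tau_n\longrightarrow\tau_\infty=a+t_1+t_2+t_3$$

uniformly and almost surely. Finally, $|\tau_\infty-\tau|\ge0.35$ wherever $\tilde f\in\{0,1\}$. ∎

### A.5. Proofs of Theorems 4.3 and 4.4

*Proof of Theorem 4.3.* We use a symmetry argument in the spirit of Tan et al. (2024). Let $S=\{1,\dots,s\}$, and let $R$ be the set of the other covariates.

For $j\in S$, grow an auxiliary tree with the same data and randomization, but keep only the candidates in $R\cup\{j\}$. Stop if there are none. By blindness, these $d-s+1$ data columns are i.i.d. and jointly independent of the treatments and outcomes. The corresponding coordinates of the test point are also i.i.d. By symmetry, $j$ occurs among the first $h$ cuts of the auxiliary branch with probability at most $h/(d-s+1)$.

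If the first cut along $S$ on the true branch uses $j$, the two branches agree up to and including that cut. A union bound over $j$ proves the first claim.

For the second claim, let $E$ be the event that the branch of a given tree contains no cut along $S$. Both $E$ and the prediction on $E$ are determined by the data, the randomization and $\mathbf X^R$. They are therefore independent of $\tau(\mathbf X)$. Since $\tau(\mathbf X)\in\{0,1\}$, the covariance between the prediction and $\tau(\mathbf X)$ is at most

$$\mathbb P(E^c)\,\mathbb E|\tau-\mathbb E\tau|\le2\pi_h\operatorname{Var}\tau.$$

Average over trees and use $\mathbb E(\hat\tau-\tau)^2\ge\operatorname{Var}\tau-2\operatorname{Cov}(\hat\tau,\tau)$. ∎

*Proof of Theorem 4.4.* We use the orthogonality method of Blum et al. (1994). Choose a prime $q\in[d/(2s),d/s]$, so that $q\ge s$. Identify $sq$ covariates with $\{1,\dots,s\}\times\mathbb F_q$.

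The graphs of polynomials of degree at most $k$ give $q^{k+1}$ sets $S$ of size $s$. Two of them share at most $k$ points, and each covariate lies in a fraction at most $1/q$ of them. Place the model on each $S$ in turn.

Integrating out the noise, we may regard a query as a function of $(\mathbf X,T)$, where $T=(W,W\tau(\mathbf X))$. Let $P_0$ be the law under which $\mathbf X$ and $T$ keep their marginal laws and are independent. The likelihood ratio $L_S$ of the model on $S$ with respect to $P_0$ is at most $2/\min(a,1-a)<6$. Hence $\|L_S-1\|_2^2\le6$.

Under $P_0$, the variables $L_S$ and $L_{S'}$ are independent given $(\mathbf X^{S\cap S'},T)$. For $S\ne S'$, blindness shows that both have conditional mean 1. The functions $L_S-1$ are therefore orthogonal. By Bessel's inequality, the $P_0$-expectation of a query is a valid answer for all but at most $6/t^2$ sets $S$.

Give this answer whenever it is valid. For each value of the internal randomness of the algorithm, all but $6Q/t^2$ sets lead to the same output. The success probability, averaged over $S$, is thus at most $1/q+6Q/(t^2q^{k+1})$. ∎
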